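# A Szlenk index dichotomy for the subdifferential of the conjugate function in separable reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa and Hantoute expressed the Fenchel subdifferential of the conjugate of a weakly lower semicontinuous epi-pointed function through the exact subdifferential of that function. For a separable reflexive space $X$, we determine when the word "weakly" can be deleted in the sense of Baire category. If the Szlenk index of $X^*$ is at most $\omega$, a typical lower semicontinuous epi-pointed function, for the Hausdorff distance between epigraphs, satisfies their formula at every point of $X^*$. Otherwise, a typical function violates it on a dense subset of the domain of its conjugate. The same dichotomy holds, for the uniform distance, among the epi-pointed functions that are uniformly continuous on bounded sets. The construction also shows that a typical closed subset of a separable Hilbert space is approximatively compact, hence proximinal.

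**Key words.** Fenchel conjugate, Fenchel subdifferential, Baire category, Szlenk index, Proximinal sets.

**Mathematics Subject Classification (2020):** 49J52, 46B20, 41A65, 54E52.

## 1 Introduction

Conjugation replaces a function $f$ by a convex one, and the subgradients of $f^*$ at $x^*$ solve the convex relaxation of the problem of minimizing $f-x^*$. One would like to recover them from the true minimizers, which form the set $(\partial f)^{-1}(x^*)$. In infinite dimensions, the obstacle is that a minimizing sequence may converge weakly to a point which is not a minimizer. This paper measures how common that obstacle is.

Let $X$ be a reflexive Banach space and let $f$ be proper and *epi-pointed*, meaning that $\Omega_f:=\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$. Building on López and Volle [13], Correa and Hantoute proved in [2, Corollary 6] that

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\,\big[(\partial^*f)^{-1}(x^*)\big]\quad\text{for all }x^*\in X^*. \tag{1}$$

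Here $(\partial^*f)^{-1}(x^*)$ consists of the weak limits of minimizing nets of $f-x^*$, and is empty off $\operatorname{dom}f^*$. When $f$ is weakly lower semicontinuous (lsc), the enlargement $\partial^*f$ equals $\partial f$, and (1) becomes

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\,\big[(\partial f)^{-1}(x^*)\big]. \tag{2}$$

Later versions likewise rely on weak closures or on compactness; see [3, 16].

Norm lower semicontinuity is not enough for (2). In $\ell_2$, the formula fails at $0$ for $f=\frac12\|\cdot\|^2+\mathrm I_C$ with $C=\{(1+1/n)e_n\mid n\ge1\}$. Variational principles restore it in part. For fixed $f$, Stegall's principle [18] gives (2) at a typical $x^*\in\Omega_f$. For fixed $x^*\in\Omega_f$, the principle of Deville, Godefroy and Zizler [5] gives it after a typical perturbation of $f$; see [19] for convergent sequences of problems. These results leave an exceptional set of points $x^*$.

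We ask whether a typical lsc function satisfies (2) at *all* points. For separable reflexive $X$, the answer is decided by the Szlenk index (Theorem 5):

- If $\operatorname{Sz}(X^*)\le\omega$, a typical lsc epi-pointed $f$ satisfies $\partial^*f=\partial f$, and (2) holds on the whole of $X^*$.
- If $\operatorname{Sz}(X^*)>\omega$, a typical such $f$ admits a dense set of points of $\Omega_f$ where the right-hand side of (2) is empty and the left-hand side is not.

"Typical" refers either to the Hausdorff distance between epigraphs or, for functions uniformly continuous on bounded sets, to the uniform distance. The first case does not follow from [2], because in infinite dimensions the weakly lsc functions are nowhere dense (Proposition 6). The second shows that the enlargement of [2] cannot be avoided in general, even after discarding a meagre set of functions. For example, each $\ell_p$ with $1<p<\infty$ falls in the first case, whereas $(\ell_2\oplus\ell_3\oplus\ell_4\oplus\cdots)_{\ell_2}$ falls in the second.

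The method also applies to the nearest and farthest point problems of [2, Examples 4 and 5]. Classical theorems of Stechkin [17] and Asplund [1] solve these problems at typical points, and typical convex sets are studied in [4, 15]. We prove that, for a typical closed subset of $\ell_2$, every point has a nearest point in the set, and also a farthest point if the set is bounded (Theorem 8).

Section 2 fixes the notation. Section 3 contains the two constructions behind the dichotomy, which is proved in Section 4. Section 5 deals with subsets of Hilbert space.

## 2 Notation

Unless stated otherwise, $X$ is a real, separable, reflexive, infinite-dimensional Banach space with closed unit ball $B$. The weak topology is metrizable on its bounded sets. We give $Z:=X\times\mathbb R$ the maximum norm, with unit ball $B_Z$. The indicator, support and distance functions of a set $S$ are $\mathrm I_S$, $\sigma_S$ and $d_S$, and $\mathrm N_S$ is its normal cone. We write $\chi(S)$ for the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $S$. A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$. A property is *typical* if it holds on a residual set.

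For a proper function $f$ and $\gamma\ge0$, put

$$M_\gamma(f,x^*):=(\partial_\gamma f)^{-1}(x^*)=\{x\in X\mid f(x)-\langle x^*,x\rangle+f^*(x^*)\le\gamma\}.$$

Since $f^*$ is continuous on $\Omega_f$, for each $x_0^*\in\Omega_f$ there are $\alpha>0$ and $\beta\in\mathbb R$ such that

$$f\ge x_0^*+\alpha\|\cdot\|-\beta. \tag{3}$$

Distances are allowed to take the value $+\infty$. We consider two spaces of functions.

- $\mathcal L(X)$ consists of the proper, norm lsc, epi-pointed functions. The distance $d(f,g)$ is the Hausdorff distance between $\operatorname{epi}f$ and $\operatorname{epi}g$.
- $\mathcal U(X)$ consists of the real-valued epi-pointed functions that are uniformly continuous on bounded sets. The distance is $\sup_X|f-g|$, which dominates $d(f,g)$.

If $d(f,g)<\rho$ and $x\in\operatorname{dom}g$, some $y\in x+\rho B$ satisfies $f(y)\le g(x)+\rho$. Hence $\operatorname{dom}f^*=\operatorname{dom}g^*$ and, on this domain,

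$$|f^*(x^*)-g^*(x^*)|\le\rho(1+\|x^*\|),\qquad M_\gamma(g,x^*)\subset M_{\gamma+2\rho(1+\|x^*\|)}(f,x^*)+\rho B. \tag{4}$$

In particular, properness and epi-pointedness pass to limits, and both spaces are complete.

For a weakly compact set $K\subset X$, the *Szlenk derivative* $s_\varepsilon K$ is obtained by removing from $K$ all its relatively weakly open subsets of diameter at most $\varepsilon$. This operation is monotone in $K$, and its iterates are denoted by $s_\varepsilon^nK$. The condition $\operatorname{Sz}(X^*)\le\omega$ means that for each $\varepsilon>0$ there is an integer $n$ with $s^n_\varepsilon B=\emptyset$. A separable Banach space is reflexive and satisfies this condition exactly when it has an equivalent nearly uniformly convex norm [8, 10]. In particular, the condition holds in uniformly convex spaces.

We shall also use the Banach–Mazur game, in which two players alternately choose nonempty open sets $\mathcal V_1\supset\mathcal W_1\supset\mathcal V_2\supset\cdots$. If the second player has a strategy forcing $\bigcap_n\mathcal W_n\subset\mathcal A$, then $\mathcal A$ is residual [9, Theorem 8.33].

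## 3 Compactness of minimizing sequences

We begin with the property that will replace weak lower semicontinuity.

**Definition 1** *A function $f\in\mathcal L(X)$ is* tilt-compact *if, for every $x^*\in\operatorname{dom}f^*$, each bounded minimizing sequence of $f-x^*$ has a norm convergent subsequence.*

**Proposition 1** *If $f\in\mathcal L(X)$ is tilt-compact, then $\partial^*f=\partial f$ and (2) holds for every $x^*\in X^*$.*

**Proof.** Let $x$ be the weak limit of a minimizing net of $f-x^*$, where $x^*\in\operatorname{dom}f^*$. By (3) the net is eventually bounded, so $x$ is also the weak limit of a minimizing sequence. A subsequence converges in norm, and lower semicontinuity gives $x\in(\partial f)^{-1}(x^*)$. Constant nets give the opposite inclusion. Now apply (1). ■

The next statement allows us to treat both function spaces together.

**Proposition 2** *Let $\mathcal E$ be $\mathcal L(X)$ or $\mathcal U(X)$, let $\mathcal V$ be a neighborhood of $f$ in $\mathcal E$, and let $R>0$. There is $\eta>0$ such that the $d$-closure of $\mathcal V$ contains every $g\in\mathcal L(X)$ satisfying*

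$$g\le f,\qquad g=f\text{ outside }RB,\qquad d(f,g)\le\eta.$$

**Proof.** Only the case $\mathcal E=\mathcal U(X)$ needs an argument. Let $\mathcal V$ contain the closed ball of radius $\varepsilon$ about $f$. If $\eta$ is small, uniform continuity of $f$ on $(R+1)B$ forces $0\le\psi:=f-g\le\varepsilon$. The functions

$$\psi_n(x):=\sup_{y\in X}\{\psi(y)-n\|x-y\|\}$$

are Lipschitz and satisfy $\psi\le\psi_n\le\varepsilon$. Thus $g_n:=f-\psi_n$ belongs to $\mathcal V$, and $g_n\le g$.

If $\psi_n(x)=0$, then $g_n(x)=g(x)$. Otherwise, choose $y$ with $\psi(y)-n\|x-y\|>\max\{0,\psi_n(x)-1/n\}$. Then $y\in RB$, $\|x-y\|\le\varepsilon/n$, and

$$g(y)\le g_n(x)+|f(y)-f(x)|+1/n.$$

It follows that $d(g_n,g)\to0$. ■

Our first construction splits the weak closure of a set into small cells, and surrounds each cell by finitely many translates lying near the set. The cells receive weights, in such a way that a weak limit of points from distinct cells is heavier than these points by a fixed amount. Weighting Szlenk derivatives is an idea from renorming theory [11]. Displacing points slightly so that they dominate their weak limits recalls the arguments of [7, 12] on countable boundaries.

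**Proposition 3** *Assume that $\operatorname{Sz}(X^*)\le\omega$. Let $A\subset Z$ be nonempty and bounded, with weak closure $G$, and let $\varepsilon>0$. There exist $w>0$, a partition $(S_j)_{j\in J}$ of $G$ into sets of diameter at most $\varepsilon$, with $J\subset\mathbb N$, a function $b:G\to[w,\varepsilon]$ constant on each $S_j$, and finite sets $V_j\subset X$, such that:*

(i) *$0\in\operatorname{co}V_j$ and $S_j+(V_j\times\{0\})\subset A+2\varepsilon B_Z$;*

(ii) *if $j_n\to\infty$ and $v_n\in V_{j_n}$, then $v_n\rightharpoonup0$;*

(iii) *if $j_n\to\infty$, $z_n\in S_{j_n}$ and $z_n\rightharpoonup z$, then $b(z_n)\le b(z)-w$ for all large $n$.*

**Proof.** Take $R$ with $A\subset RB_Z$, and put $K_m:=s_\varepsilon^m(RB)$. Choose $N$ with $K_N=\emptyset$ and set $w:=\varepsilon/N$. For $(x,t)\in G$ with $x\in K_{m-1}\setminus K_m$, define $b(x,t):=mw$.

By the Lindelöf property, $K_{m-1}\setminus K_m$ is the union of a sequence of relatively weakly open sets $O_{m,i}\subset K_{m-1}$ of diameter at most $\varepsilon$. Partition $[-R,R]$ into finitely many intervals $I$ of length at most $\varepsilon$. Let $(S_j)$ enumerate the nonempty sets of the form

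$$G\cap\Big[\Big(O_{m,i}\setminus\bigcup_{l<i}O_{m,l}\Big)\times I\Big].$$

To check (iii), write $z_n=(x_n,t_n)$ and $z=(x,t)$, with $x\in O_{m,i}$. For large $n$, the relation $x_n\in K_{m-1}$ implies $x_n\in O_{m,i}$. But $O_{m,i}\times\mathbb R$ meets only finitely many cells. Thus $x_n\notin K_{m-1}$ eventually, and then $b(z_n)\le(m-1)w$.

Next, let $(x_i^*)$ be dense in $X^*$, and pick $(x_j,t_j)\in S_j$. The point $x_j$ lies in the weak closure of the set of those $c\in X$ for which

$$(c,t)\in A\text{ for some }t\text{ with }|t-t_j|<\varepsilon,\qquad |\langle x_i^*,c-x_j\rangle|<1/j\quad(i\le j).$$

By Mazur's theorem, this set has a finite subset $F_j$ such that some $\bar c_j\in\operatorname{co}F_j$ satisfies $\|\bar c_j-x_j\|\le\varepsilon$. Put $V_j:=F_j-\bar c_j$. Since $\operatorname{diam}S_j\le\varepsilon$, (i) holds. Each $v\in V_j$ satisfies $\|v\|\le2R$ and $|\langle x_i^*,v\rangle|\le2/j$ for $i\le j$, which gives (ii). ■

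The second construction shows that, when the index is large, a lack of compactness can survive every small perturbation.

**Proposition 4** *Assume that $\operatorname{Sz}(X^*)>\omega$. Let $P\subset X$ be bounded with $\operatorname{int}(\overline{\operatorname{co}}P)\ne\emptyset$. Suppose that $g\in\mathcal L(X)$, $x_0^*\in X^*$, $m\in\mathbb R$ and $\lambda>0$ satisfy*

$$g-x_0^*\ge m+2\lambda d_P,\quad\text{with equality on }P. \tag{5}$$

*Let $\tau,\nu>0$ be sufficiently small, and let $U$ be the open ball of radius $\nu$ about $x_0^*$. There is $\rho>0$ such that every $h\in\mathcal L(X)$ with $d(h,g)<\rho$ has the following properties:*

(i) *$M_\rho(h,x^*)\subset P+\tau B$ for all $x^*\in U$;*

(ii) *for each $\gamma>0$, some $x^*\in U$ satisfies $\chi(M_\gamma(h,x^*))>\tau$.*

**Proof.** Subtracting a fixed continuous affine function is bi-Lipschitz for $d$, so we may take $x_0^*=0$ and $m=0$. We may also take $\lambda\le1/2$. Fix a ball $a+2rB\subset\overline{\operatorname{co}}P$ with $r>0$, and fix $\varepsilon_0>0$ such that $s^n_{\varepsilon_0}B\neq\emptyset$ for all $n$. We require $\nu\le\lambda$ and $\tau\le\varepsilon_0r/32$, and we choose

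$$0<\rho<\min\{r,\ \lambda\tau/5,\ r\nu/6\}.$$

If $d(h,g)<\rho$, then (5), the definition of $d$ and (4) yield

$$h\ge2\lambda d_P-2\rho,\qquad h^*\ge\sigma_P-\rho(1+\|\cdot\|). \tag{6}$$

For $x^*\in U$ we have $x^*-\sigma_P(x^*)\le\lambda d_P$. Hence $h^*(x^*)$ is finite, and the nonnegative function $\varphi_{x^*}:=h-x^*+h^*(x^*)$ satisfies

$$\varphi_{x^*}\ge\lambda d_P-4\rho. \tag{7}$$

This proves (i).

Suppose that (ii) fails for some $\gamma>0$. We shall use the sublevel sets of $h^{**}$ to bound the Szlenk derivatives of $D:=a+(r/2)B$. By (6), $h^*\ge\langle\cdot,a\rangle+r\|\cdot\|-\rho$, and therefore

$$-2\rho\le h^{**}\le\rho\quad\text{on }a+rB. \tag{8}$$

Fix $y\in D$. By (8), there is $x^*\in\partial h^{**}(y)$, and $\|x^*\|\le6\rho/r<\nu$. So there is a finite set $F$ with $M_\gamma(h,x^*)\subset F+2\tau B$. Add a point of $P$ to $F$, and put $K:=\operatorname{co}F$. Define $\kappa>0$, independently of $y$, by

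$$\frac1\kappa:=\frac1\lambda+\frac{4\rho/\lambda+\operatorname{diam}P}{\gamma}.$$

On $M_\gamma(h,x^*)$ we have $d_K\le2\tau$. Off this set $\varphi_{x^*}>\gamma$, and (7) gives $d_K\le d_P+\operatorname{diam}P\le\varphi_{x^*}/\kappa$. Thus $\varphi_{x^*}\ge\kappa(d_K-2\tau)$ everywhere. The right-hand side is convex and continuous, so taking biconjugates gives

$$h^{**}(x)-h^{**}(y)-\langle x^*,x-y\rangle\ge\kappa\,(d_K(x)-2\tau)\quad\text{for all }x\in X. \tag{9}$$

Put $D_t:=\{x\in D\mid h^{**}(x)\le t\}$. If $t-\kappa\tau<h^{**}(y)\le t$, then

$$W:=\{x\in D_t\mid h^{**}(y)+\langle x^*,x-y\rangle>t-\kappa\tau\}$$

is a weakly open neighborhood of $y$ in $D_t$. By (9), $d_K<3\tau$ on $W$. As $K$ is compact, finitely many closed balls of radius $4\tau$ cover $W$. Remove from $W$ those balls which do not contain $y$. What remains is a weakly open neighborhood of $y$ in $D_t$, contained in $y+8\tau B$. We have shown that

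$$s_{16\tau}D_t\subset D_{t-\kappa\tau}\quad\text{for all }t\in\mathbb R.$$

By (8), $D_\rho=D$, and $D_t=\emptyset$ for $t<-2\rho$. Hence $s^n_{16\tau}D=\emptyset$ for some $n$. After rescaling, $s^n_{32\tau/r}B=\emptyset$, which contradicts $32\tau/r\le\varepsilon_0$. ■

## 4 The subdifferential of the conjugate of a typical function

We can now prove the main result. Its first part may be viewed as a nonconvex counterpart of the residuality of rotund norms [6].

**Theorem 5** *Let $X$ be a separable, reflexive, infinite-dimensional Banach space, and let $\mathcal E$ be $\mathcal L(X)$ or $\mathcal U(X)$.*

(i) *If $\operatorname{Sz}(X^*)\le\omega$, a typical $f\in\mathcal E$ is tilt-compact. In particular, $\partial^*f=\partial f$ and (2) holds for every $x^*\in X^*$.*

(ii) *If $\operatorname{Sz}(X^*)>\omega$, then for a typical $f\in\mathcal E$ the set*

$$\{x^*\in\Omega_f\mid(\partial f)^{-1}(x^*)=\emptyset\}$$

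*is dense in $\Omega_f$. Formula (2) fails at each of its points.*

**Proof.** (i) For $k\ge1$, let $\mathcal O_k$ consist of the $f\in\mathcal L(X)$ for which some $\gamma>0$ satisfies

$$\chi\big(M_\gamma(f,x^*)\cap(k+\gamma)B\big)\le1/k-\gamma\quad\text{whenever }\|x^*\|\le k.$$

By (4), every $g$ close enough to $f$ satisfies the same condition with $\gamma/2$. So $\mathcal O_k$ is $d$-open. If $f\in\bigcap_k\mathcal O_k$, every bounded minimizing sequence in Definition 1 is totally bounded, and $f$ is tilt-compact. It remains to prove that $\mathcal O_k\cap\mathcal E$ is dense in $\mathcal E$.

Fix $f\in\mathcal E$, $x_0\in\operatorname{dom}f$ and $0<\varepsilon\le1/(2k)$. Set

$$R:=|f(x_0)|+k(\|x_0\|+k+1)+1,\qquad A:=\{(x,t)\in\operatorname{epi}f\mid\|x\|\le R,\ t\le R\}.$$

The set $A$ is nonempty, and it is bounded by (3). Apply Proposition 3 and define

$$Q_j:=\{z+(v,-b(z))\mid z\in S_j,\ v\in V_j\},\qquad Q:=\bigcup_jQ_j.$$

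Then $\chi(Q_j)\le\varepsilon$ and $Q\subset A+3\varepsilon B_Z$. Define $g$ by

$$\operatorname{epi}g:=\operatorname{epi}f\cup\operatorname{cl}\big(Q+(\{0\}\times\mathbb R_+)\big).$$

We have $g\in\mathcal L(X)$, $g\le f$, $g=f$ outside $(R+2)B$, and $d(f,g)\le3\varepsilon$. We claim that $g\in\mathcal O_k$.

Let $\|x^*\|\le k$. Put $\ell(x,t):=t-\langle x^*,x\rangle$ and $\mu:=\inf_Q\ell$. Each $V_j$ contains a vector $v$ with $\langle x^*,v\rangle\ge0$, so

$$\mu\le\ell(z)-b(z)\quad\text{for all }z\in G. \tag{10}$$

In particular, $\ell\ge\mu+w$ on $A$.

Moreover, only finitely many $Q_j$ meet $\{\ell\le\mu+w/2\}$. Otherwise this half-space would contain points $z_n+(v_n,-b(z_n))$ with $z_n\in S_{j_n}$, $v_n\in V_{j_n}$, $j_n\to\infty$ and $z_n\rightharpoonup z\in G$. By Proposition 3(ii), (iii) and (10), the lower limit of $\ell$ along these points would be at least $\ell(z)-b(z)+w\ge\mu+w$, which is impossible.

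Now take $\gamma:=w/4$ and $x\in M_\gamma(g,x^*)\cap(k+\gamma)B$. Then

$$\ell(x,g(x))\le\mu+w/4,\qquad g(x)\le f(x_0)+\langle x^*,x-x_0\rangle+\gamma\le R.$$

If $(x,g(x))$ belonged to $\operatorname{epi}f$, the second inequality would place it in $A$, contradicting the first. So it is a limit of points of $Q+(\{0\}\times\mathbb R_+)$. By the first inequality, $x$ lies in the closure of the projection onto $X$ of one of the finitely many $Q_j$ found above. Therefore

$$\chi\big(M_\gamma(g,x^*)\cap(k+\gamma)B\big)\le\varepsilon\le1/k-\gamma.$$

As $\gamma$ does not depend on $x^*$, the claim follows. Since $R$ does not depend on $\varepsilon$ and $\mathcal O_k$ is $d$-open, Proposition 2 shows that every neighborhood of $f$ in $\mathcal E$ meets $\mathcal O_k$. Proposition 1 completes the proof of (i).

(ii) The classes of functions at finite mutual distance partition $\mathcal E$ into open sets, so it suffices to work in one class $\mathcal E_0$. By (4), $\Omega:=\Omega_f$ is the same for all $f\in\mathcal E_0$. It has a countable base of open balls $U_0$ such that each $f^*$, $f\in\mathcal E_0$, is bounded on the concentric ball of double radius.

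Fix such a ball $U_0$. For $x\in M_1(f,x^*)$ we have $\langle u^*,x\rangle\le f^*(x^*+u^*)-f^*(x^*)+1$ for all $u^*$. Hence

$$\bigcup_{x^*\in U_0}M_1(f,x^*)\ \text{ is bounded for each }f\in\mathcal E_0. \tag{11}$$

We give the second player of the Banach–Mazur game in $\mathcal E_0$ a strategy which forces $(\partial h)^{-1}(x^*)=\emptyset$ for some $x^*\in U_0$ and all $h\in\bigcap_n\mathcal W_n$.

During the first move, the player will fix $\delta>0$ and a cover $(E_n)_{n\ge1}$ of $X$ by sets of diameter at most $\delta$. Write $\delta_n:=(1+1/n)\delta$. Along with $\mathcal W_n$, the player chooses an open ball $U_n$ of radius at most $1/n$, with $\overline{U_n}\subset U_{n-1}$, so that every $h\in\mathcal W_n$ satisfies:

- $(a_n)$ $(\partial h)^{-1}(x^*)\cap E_n=\emptyset$ for all $x^*\in U_n$;
- $(b_n)$ for every $\gamma>0$ there is $x^*\in U_n$ such that $M_\gamma(h,x^*)$ contains an infinite $\delta_{n+1}$-separated set.

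Suppose that $\mathcal V_n$ has been played, and pick $f\in\mathcal V_n$. Choose $R$ so that $(R-1)B$ contains the set in (11), and let $\eta$ be given by Proposition 2. Take $\gamma>0$ with

$$2\gamma\Big(1+\sup_{x^*\in U_0}\|x^*\|\Big)\le\min\{\eta,1\}.$$

There exist $x_0^*\in U_{n-1}$ and a $\delta_n$-separated sequence

$$(c_i)_{i\ge1}\subset M_\gamma(f,x_0^*)+\gamma B.$$

For $n>1$ this follows from $(b_{n-1})$. For $n=1$, take any $x_0^*\in U_0$. The displayed set contains a ball, so it contains a $2\delta$-separated sequence for some $\delta>0$. This fixes $\delta$, and then $(E_n)$.

Passing to a subsequence, assume that $c_i\rightharpoonup a$. Choose $0<r\le\gamma$ with $4r\le\delta_n-\delta_{n+1}$. The balls $c_i+2rB$ are at mutual distance at least $\delta_{n+1}>\delta$. At most one of them meets $E_n$, and we discard its center.

Let $(y_i)$ be a dense sequence in $rB$, and put $P:=\{c_i+y_i\mid i\ge1\}$. This set is bounded and separated, hence closed. Every tail of $(y_i)$ is dense in $rB$, so the weak closure of $P$ contains $a+rB$, and so does $\overline{\operatorname{co}}P$. Define

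$$m:=-f^*(x_0^*)-\gamma,\qquad g:=\min\{f,\ m+x_0^*+\mathrm I_P\}.$$

Each point of $P$ is within $2\gamma$ of $M_\gamma(f,x_0^*)$. Thus $g=f$ outside $RB$, and $d(f,g)\le2\gamma(1+\|x_0^*\|)\le\eta$. The function $g-x_0^*-m$ vanishes on $P$. Off $P$ it is at least $\gamma$, and it grows at least linearly by (3). Hence (5) holds for some $\lambda>0$.

Apply Proposition 4 with a small $\tau\le r$ and a small ball $U_n$ about $x_0^*$, obtaining $\rho$. The reply is

$$\mathcal W_n:=\{h\in\mathcal V_n\mid d(h,g)<\rho\}.$$

This set is open in $\mathcal E$, and it is nonempty by Proposition 2. Since $P+\tau B\subset\bigcup_i(c_i+2rB)$, Proposition 4(i) gives $(a_n)$. For $0<\gamma'\le\rho$, Proposition 4 also provides $x^*\in U_n$ such that $M_{\gamma'}(h,x^*)$ is covered by the balls $c_i+y_i+\tau B$, but not by finitely many of them. This gives $(b_n)$.

The balls $U_n$ have a common point $x^*$. If $h\in\bigcap_n\mathcal W_n$, then $(\partial h)^{-1}(x^*)$ misses every $E_n$ and is therefore empty. So the strategy wins. Intersecting the resulting residual sets over the countably many balls $U_0$ proves the density assertion.

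Finally, $f^*$ is continuous on $\Omega_f$ and $X$ is reflexive, so $\partial f^*(x^*)\neq\emptyset$ for every $x^*\in\Omega_f$. Thus (2) fails at every such point where $(\partial f)^{-1}(x^*)$ is empty. ■

Most of the functions in Theorem 5(i) lie outside the class for which (2) is proved in [2].

**Proposition 6** *The weakly lsc functions are nowhere dense in $\mathcal L(X)$ and in $\mathcal U(X)$.*

**Proof.** Suppose that the $f_n$ are weakly lsc and that $d(f_n,f)<\rho_n\to0$. Then $\operatorname{epi}f=\bigcap_n(\operatorname{epi}f_n+\rho_nB_Z)$, which is weakly closed because $B_Z$ is weakly compact. So the weakly lsc functions form a $d$-closed set.

Let $\mathcal V$ be a neighborhood of any $f$, and fix $x_0\in\operatorname{dom}f$. Let $\Sigma$ be the sphere of radius $\eta$ about $x_0$, and put $g:=\min\{f,\ f(x_0)-\eta+\mathrm I_\Sigma\}$. This function is not weakly lsc at $x_0$. For small $\eta$ it lies in the $d$-closure of $\mathcal V$, by Proposition 2. Hence $\mathcal V$ contains a function which is not weakly lsc. ■

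The definition of $\mathcal U(X)$ makes sense in any Banach space, and Theorem 5 leads to a characterization in which reflexivity is not assumed.

**Corollary 7** *A separable infinite-dimensional Banach space $X$ has an equivalent nearly uniformly convex norm if and only if, for a typical $f\in\mathcal U(X)$, the function $f-x^*$ attains its minimum for every $x^*\in\Omega_f$.*

**Proof.** For reflexive $X$, this follows from Theorem 5, (3) and the renorming theorem quoted in Section 2. A nearly uniformly convex space is reflexive, so it remains to see that the attainment property also implies reflexivity.

That property holds for some $f$ at finite uniform distance from $\|\cdot\|^2$, and then $\Omega_f=X^*$. By the coercive James theorem [14], if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$ and every $f-x^*$ attains its minimum, then the sublevel sets of $f$ are relatively weakly compact. Here one of them contains $B$. ■

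**Example 1** Let $X:=(\bigoplus_{p=2}^\infty\ell_p)_{\ell_2}$, which is separable and reflexive. In the summand $\ell_p$, consider $x_F:=\frac12\sum_{i\in F}e_i$, which belongs to $B$ when $|F|\le2^p$. The vectors $x_{F\cup\{i\}}$, $i\notin F$, converge weakly to $x_F$ and stay at distance $1/2$ from it. By induction, $x_F\in s^n_{1/4}B$ whenever $|F|\le2^p-n$. Since $p$ is arbitrary, $0\in s^n_{1/4}B$ for all $n$. Thus Theorem 5(ii) applies to $X$, although Theorem 5(i) applies to each summand.

## 5 Nearest and farthest points in Hilbert space

Let $H$ be a separable infinite-dimensional Hilbert space, and let $\mathcal C$ be the complete space of its nonempty closed subsets with the Hausdorff distance. The bounded sets form an open and closed part of $\mathcal C$. We denote by $P_C(a)$ and $F_C(a)$ the sets of nearest and farthest points from $a$ in $C$.

Theorem 5 does not apply directly, because here the values of the function are prescribed and only its domain may move. We therefore produce the weights of Proposition 3 by displacing points along rays.

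**Theorem 8** *A typical $C\in\mathcal C$ is not weakly closed, and has the following properties for every $a\in H$.*

(i) *Each sequence in $C$ minimizing the distance to $a$ has a norm convergent subsequence. Hence $P_C(a)$ is nonempty and compact, and*

$$\partial\big(\tfrac12\|\cdot\|^2+\mathrm I_C\big)^*(a)=\overline{\operatorname{co}}\,P_C(a).$$

(ii) *If $C$ is bounded, each sequence in $C$ maximizing the distance to $a$ has a norm convergent subsequence. Hence $F_C(a)$ is nonempty and compact, and*

$$\partial\big(-\tfrac12\|\cdot\|^2+\mathrm I_{-C}\big)^*(a)=-\overline{\operatorname{co}}\,F_C(a).$$

**Proof.** As in Proposition 6, the weakly closed sets form a closed family. It has empty interior: remove from $C$ a small open ball centered in $C$, and add the bounding sphere. The two formulas follow from the compactness statements by Proposition 1, so we only need to prove these statements.

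Take $\varsigma=1$ for (i). For (ii), take $\varsigma=-1$ and consider bounded sets only. Put

$$q_a(c):=\varsigma(\|c\|^2-2\langle a,c\rangle),\qquad T_\gamma(C,a):=\{c\in C\mid q_a(c)\le\inf\nolimits_Cq_a+\gamma\}.$$

Let $\mathcal G_k$ consist of the sets $C$ for which some $\gamma>0$ satisfies $\chi(T_\gamma(C,a))\le1/k-\gamma$ for all $\|a\|\le k$. For $\|a\|\le k$, and for $C$ near a given set, the sets $T_1(C,a)$ stay in a fixed ball. The functions $q_a$ have a common Lipschitz constant on each ball, so $\mathcal G_k$ is open. Every member of $\bigcap_k\mathcal G_k$ has the required compactness property, and it remains to prove that $\mathcal G_k$ is dense.

Suppose first that $C\subset RB$. Apply Proposition 3 to $A:=\{(c,\|c\|^2)\mid c\in C\}$ with $\varepsilon\le1$. Every $z=(x,t)\in G$ satisfies $t\ge\|x\|^2$. Hence

$$\pi(z):=\max\{\|x\|^2,\ t-\varsigma b(z)\}$$

satisfies

$$|\pi(z)-t|\le\varepsilon,\qquad\varsigma\pi(z)\ge\varsigma t-b(z). \tag{12}$$

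Pick $(x_j,t_j)\in S_j$, and choose an orthonormal family $(e_j)$ with $e_j\perp V_j\cup\{x_j\}$. Put $W_j:=V_j+\{\pm\sqrt\varepsilon\,e_j\}$. For $z=(x,t)\in S_j$ and $u\in W_j$, the equation $\|x+\xi u\|^2=\pi(z)$ has roots $\xi_-\le0\le\xi_+$. Define

$$p(z,u):=x+\xi_+u,\qquad C_j:=\{p(z,u)\mid z\in S_j,\ u\in W_j\},\qquad C':=C\cup\bigcup_jC_j.$$

We first check that $C'$ is close to $C$. Write $u=v\pm\sqrt\varepsilon\,e_j$ with $v\in V_j$. By Proposition 3(i), some $c\in C$ satisfies $\|x+v-c\|\le2\varepsilon$ and $|t-\|c\|^2|\le2\varepsilon$. Also $|\langle x,e_j\rangle|\le\varepsilon$. With $\Lambda:=4R+10$, these bounds and (12) give

$$\|u\|^2\,|1-\xi_+|\,(1-\xi_-)=\big|\,\|x+u\|^2-\pi(z)\big|\le\Lambda\varepsilon.$$

Since $\|u\|^2\ge\varepsilon$, we obtain

$$|1-\xi_+|\le\Lambda,\qquad\|p(z,u)-x-u\|\le\Lambda\sqrt\varepsilon. \tag{13}$$

Therefore $C'\subset C+(\Lambda+3)\sqrt\varepsilon\,B$ and $\chi(C_j)\le(\Lambda+1)\sqrt\varepsilon$.

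Now fix $a\in H$. Each $W_j$ contains a vector $u$ with $\varsigma\langle a,u\rangle\ge0$, so

$$\inf\nolimits_{C'}q_a\le\varsigma\pi(z)-2\varsigma\langle a,x\rangle\quad\text{for all }z=(x,t)\in G. \tag{14}$$

We claim that $\chi(T_{w/2}(C',a))\le\Delta:=2(\Lambda+2)\sqrt\varepsilon$. If not, $T_{w/2}(C',a)$ contains a $\Delta$-separated sequence $(p_n)$, and each $C_j$ contains only finitely many of its terms. After passing to a subsequence, one of two cases occurs:

- every $p_n$ belongs to $C$, and we put $z_n:=(p_n,\|p_n\|^2)$;
- $p_n=p(z_n,u_n)$ with $z_n\in S_{j_n}$, $u_n\in W_{j_n}$ and $j_n\to\infty$.

We may assume that $z_n\rightharpoonup z=(x,t)\in G$ and $\|p_n\|^2\to L$. In both cases,

$$p_n\rightharpoonup x,\qquad\varsigma L\ge\varsigma t-b(z)+w.$$

In the first case this holds because $L=t$ and $b\ge w$. In the second it follows from Proposition 3(ii), (iii), together with (12) and (13). On the other hand, (14) gives $\varsigma L\le\varsigma\pi(z)+w/2$.

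These two inequalities exclude $\pi(z)=t-\varsigma b(z)$. So $\varsigma=1$ and $\pi(z)=\|x\|^2$. But then

$$\|p_n-x\|^2\to L-\|x\|^2\le w/2\le\varepsilon,$$

which contradicts the separation of $(p_n)$. This proves the claim. Since $T_{w/4}(\overline{C'},a)\subset\operatorname{cl}T_{w/2}(C',a)$, we have $\overline{C'}\in\mathcal G_k$ for all small $\varepsilon$.

Finally, let $C$ be unbounded and $\varsigma=1$. Apply the construction to $C\cap RB$ with $R:=2k+d_C(0)+1$, and then restore the rest of $C$. For $\|a\|\le k$, each restored point is at distance at least $d_C(a)+1$ from $a$. The sets $T_\gamma$ with $\gamma<1$ are therefore unchanged, and the resulting set belongs to $\mathcal G_k$. ■

Separability is used in Proposition 3(ii). We do not know whether Theorems 5(i) and 8 remain true without it.
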